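\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\nd}{n_{\mathrm d}}
\newcommand{\rS}{\mathrm S}
\newcommand{\rI}{\mathrm I}
\newcommand{\rK}{\mathrm K}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Reissuing Queries Over Hidden Web Databases:\\ A Correction and a Short Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregates over a database with a top-$k$ search interface can be estimated by random drill downs. The main theorem of Liu, Thirumuruganathan, Zhang and Das (2014) bounds the error of reissuing old drill downs after random deletions by an explicit multiple of the error before the deletions. We show that this theorem is false as stated, and that no multiple depending only on its parameters can work. We then give a short proof of a corrected bound, valid for every database and every SUM or COUNT query. The correction involves one covariance, which can be dropped when the tuples are i.i.d. Finally, we show that a simpler algorithm, which never rolls up, satisfies the original inequality on average over uniformly random databases, provided $k\ge2$ and at most half of the tuples are deleted.
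\end{abstract}

\section{Introduction}

In this paper, we re-examine the main theorem of Liu, Thirumuruganathan, Zhang and Das \cite{LTZD} on tracking aggregates over a changing hidden database. Our aim was a simpler proof. However, {\em the theorem is false as stated, so it has no proof at full strength}. We give counterexamples, followed by short proofs of corrected statements.

\head{Hidden Web Databases:} A hidden database answers a conjunctive query with at most $k$ matching tuples. A {\em drill down} adds random predicates until the answer is complete, and then scales that answer up to an estimate for the whole database \cite{DJJ}. After the database changes, one can run fresh drill downs (RESTART-ESTIMATOR) or resume the old ones where they stopped (REISSUE-ESTIMATOR).

\head{Problem Motivations:} Suppose that $\nd$ of the $n$ tuples are deleted at random. Let $U$ be the largest attribute domain size, and put
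\[
\delta=\frac{\nd}{n},\qquad \rho=1-\delta,\qquad L=\frac{\log(n/k)}{\log U}.
\]
Let $s_\rS$ be the standard error of restarting on the old database, and $s_\rI$ that of reissuing on the new one. Theorem~3.2 of \cite{LTZD} asserts that every SUM or COUNT query satisfies
\begin{equation}\label{eq:claim}
s_\rI^2\le\rho^2\left(\frac2L+\delta^{k+1}\right)s_\rS^2,
\end{equation}
and that $s_\rI<s_\rS$ once the expected drill-down depth is at least 2.

\head{Challenges:} Write $\sigma^2$ for the variance of one drill down and $c$ for its expected query cost. The proof in \cite{LTZD} combines three inequalities:
\begin{equation}\label{eq:steps}
\sigma_\rI^2\le\rho^2\sigma_\rS^2,\qquad c_\rS\ge L,\qquad c_\rI\le2+\delta^{k+1}c_\rS.
\end{equation}
The first overlooks the noise created by the deletion. The second fails for clustered data. The third holds for the printed pseudocode, which is biased, but fails for the version of the algorithm that \cite{LTZD} proves unbiased.

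\head{Outline of Technical Results:} We write the error of a drill down as a sum of one term per tuple. If the tuples are numbered at random, these terms are exchangeable and deletion merely truncates the sum. The effect of deletion is therefore governed by the covariance $\gamma$ of two terms. Our contributions are the following.
\begin{itemize}
\item We refute both assertions of the theorem, and each inequality in (\ref{eq:steps}).
\item For every database, aggregate and $\nd<n$, we prove that the unbiased version of REISSUE-ESTIMATOR has $\sigma_\rI^2\le\rho(\sigma_\rS^2-n\nd\gamma)$ and $c_\rI\le4+\log_2(1/\rho)$. For i.i.d.\ tuples from any distribution and $k\ge2$, this gives $s_\rI^2\le4s_\rS^2/c_\rS$.
\item We prove (\ref{eq:claim}), even without the term $\delta^{k+1}$, for a variant that never rolls up. This result is narrower than the original claim: it averages over uniformly random data and assumes $k\ge2$ and $\nd\le n/2$.
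\end{itemize}

\head{Paper Organization:} \S\ref{sec:pre} fixes the model. \S\ref{sec:reissue} gives the counterexamples and the corrected theorem, and \S\ref{sec:keep} treats the variant. Related work is in \S\ref{sec:rel}, and \S\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

This section recalls the setting of \cite{LTZD} and its measure of error.

\subsection{Model of Dynamic Hidden Web Databases}

{\bf Query Tree:} There are $m\ge1$ attributes, each with between $2$ and $U$ values. A node at depth $j$ of the query tree fixes the first $j$ attributes, so the $M$ leaves are the possible tuples. We identify a node $q$ with the set of leaves beneath it and put $p(q)=|q|/M$. A {\em cut} is a set $\Gamma$ of nodes that partitions the leaves. We write $\Gamma(x)$ for its node containing the leaf $x$.

\head{Database and Interface:} The database $D$ has $n>k\ge1$ tuples. An internal node {\em overflows} if it contains more than $k$ of them. Every other node returns all its tuples when queried. The first non-overflowing nodes on the root-to-leaf paths form a cut, which we denote by $\Lambda$.

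In \cite{LTZD}, $D$ is fixed and its tuples are distinct. We also allow $D$ to be random and to contain repeated tuples, so as to cover i.i.d.\ data. Our convention that leaves never overflow makes no difference when the tuples are distinct.

\head{Random Deletions:} Number the tuples $t_1,\dots,t_n$ in uniformly random order. The new database $D'$ consists of the {\em survivors} $t_1,\dots,t_{n'}$, where $n'=n-\nd\ge1$. Let $\Lambda'$ be its cut. Deletion cannot make a node overflow, so each node of $\Lambda'$ is a disjoint union of nodes of $\Lambda$.

\subsection{Objectives of Aggregate Estimation}

A SUM or COUNT query has the form $Q(D)=\sum_{t\in D}w(t)$. Here $w$ is a real function that vanishes on tuples failing the selection condition.

For a drill down, let $\sigma^2$ be the mean squared error of its estimate and $c$ its expected number of queries. Expectations include the deletion, and also $D$ if it is random. As in the proof of \cite[Theorem~3.2]{LTZD}, a budget of $b$ queries pays for $b/c$ drill downs. This convention ignores rounding and assumes that enough old drill downs have been stored. If the estimates are independent and unbiased given the data, their average has standard error $s$, where
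\begin{equation}\label{eq:se}
s^2=\sigma^2c/b.
\end{equation}
The subscript $\rS$ refers to restarting on $D$, and $\rI$ to reissuing on $D'$.

\section{REISSUE-ESTIMATOR}\label{sec:reissue}

We first specify the algorithm, then show why (\ref{eq:claim}) fails, and finally prove a replacement.

\subsection{Query Reissuing}

A drill down is determined by its {\em signature}, a uniformly random leaf $r$ independent of the data. It queries the path from the root towards $r$, stops at $\Lambda(r)$, stores that node, and reports $X_{\Lambda,D}$. Here, for any cut $\Gamma$,
\[
X_{\Gamma,D}=\frac{Q(D\cap\Gamma(r))}{p(\Gamma(r))}.
\]
The following is the unbiasedness argument of \cite{DJJ} and \cite[Theorem~3.1]{LTZD}, stated for an arbitrary cut.

\begin{theorem}\label{thm:unb}
For every fixed database $D$ and cut $\Gamma$, we have $E[X_{\Gamma,D}]=Q(D)$.
\end{theorem}
\begin{proof}
The expectation is $\sum_{q\in\Gamma}p(q)\cdot Q(D\cap q)/p(q)=Q(D)$.
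\end{proof}

\noindent{\bf Two Update Rules:} An update begins by reissuing the stored node. After deletions, \cite{LTZD} describes two different ways to continue.
\begin{itemize}
\item The {\em literal rule} is its Algorithm~1. It moves to the parent as long as the current node is empty and the parent does not overflow.
\item The {\em exact rule} is assumed in the proof of its Theorem~3.1 and in its \S4.1. It moves to the parent as long as there is one and it does not overflow. Thus it ends at $\Lambda'(r)$ and reports the unbiased estimate $X_{\Lambda',D'}$.
\end{itemize}

\subsection{Key Question: Which Bound Holds?}

\subsubsection{Motivating Examples}

The three examples use Boolean attributes and COUNT(*). The first two refute (\ref{eq:claim}) under both rules.

\head{Example 1 (Balanced data):} Let $D=\{0,1\}^m$ with $m\ge3$, and let $k=2$ and $\nd=1$. Every old drill down stops at depth $m-1$, sees two tuples and reports exactly $n$. Hence $s_\rS=0$.

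Whichever tuple is deleted, every stored node stays nonempty and its parent keeps at least three tuples, so neither rule moves. The new estimate is $n/2$ with probability $2/n$, and $n$ otherwise. Its mean is $n-1$ and its variance is $n/2-1$. Thus
\[
s_\rI>0=s_\rS,
\]
and both assertions of the theorem fail at arbitrarily large depth. This does not depend on how many drill downs the budget buys.

Nor does it help to assume $s_\rS>0$. Give one tuple the weight $1+\varepsilon$. Then $\sigma_\rS^2=\varepsilon^2(n/2-1)$, while $\sigma_\rI^2\to n/2-1$ as $\varepsilon\to0$. So no function of $n$, $\nd$, $k$ and the domain sizes bounds $s_\rI/s_\rS$.

\head{Example 2 (Clustered data):} Let $m=2d$, and let $D$ consist of the $2^d$ tuples that begin with $d$ zeros. Take $k=2$ and $\nd\in\{0,1\}$. Then $L=d-1$ and $\sigma_\rS>0$, but
\[
c_\rS=1+\sum_{q\text{ overflows}}p(q)=1+\sum_{j=0}^{d-1}2^{-j}+(d-1)2^{-d}<4.
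\]
Again neither rule moves. For fixed $r$, the mean of the new error is $\rho$ times the old error, so Jensen's inequality gives $\sigma_\rI^2\ge\rho^2\sigma_\rS^2$. Since $c_\rI\ge1$, we get $s_\rI^2>\rho^2s_\rS^2/4$. This contradicts (\ref{eq:claim}) for every $d\ge10$.

\head{Example 3 (Rolling up):} Let $D=\{0,1\}^m$ with $m\ge2$, and let $k=\nd=1$. Under the literal rule, the signature equal to the deleted tuple moves to its parent and reports $n/2$. All other signatures report $n$. The mean is $n-\frac12$ rather than $n-1$, so this rule is biased.

Under the exact rule, the two signatures beneath that parent cost three queries each, and the others cost two. Thus $c_\rI=2+2/n$, which exceeds $2+\delta^{k+1}c_\rS=2+(m+1)/n^2$.

\subsubsection{Theoretical Analysis}

From now on, REISSUE-ESTIMATOR uses the exact rule. Define
\[
Z_i=w(t_i)\left(\frac{\one[r\in\Lambda(t_i)]}{p(\Lambda(t_i))}-1\right),\qquad \gamma=E[Z_1Z_2].
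\]
The variable $Z_i$ has mean zero and is the contribution of $t_i$ to the error of the old drill down.

\begin{theorem}\label{thm:main}
For every database, every SUM or COUNT query and every $\nd<n$,
\[
\sigma_\rI^2\le\rho\,(\sigma_\rS^2-n\nd\gamma)
\qquad\text{and}\qquad
c_\rI\le\kappa:=4+\log_2(1/\rho).
\]
Consequently,
\begin{equation}\label{eq:main}
s_\rI^2\le\rho\kappa\left(\frac{s_\rS^2}{c_\rS}-\frac{n\nd\gamma}{b}\right).
\end{equation}
\end{theorem}

\begin{proof}
{\em Variance.} The cut $\Lambda$ does not depend on the numbering of the tuples. Hence the $Z_i$ are exchangeable, and
\[
\tfrac1jE[(Z_1+\dots+Z_j)^2]=E[Z_1^2]+(j-1)\gamma.
\]
The sum equals $X_{\Lambda,D}-Q(D)$ for $j=n$, and $X_{\Lambda,D'}-Q(D')$ for $j=n'$. Subtracting the two cases gives
\begin{equation}\label{eq:id}
E\big[(X_{\Lambda,D'}-Q(D'))^2\big]=\rho\,(\sigma_\rS^2-n\nd\gamma).
\end{equation}
Given the tuples and $q'=\Lambda'(r)$, the signature is uniform on $q'$. So the conditional mean of $X_{\Lambda,D'}$ is
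\[
\sum_{q\in\Lambda,\ q\subseteq q'}\frac{p(q)}{p(q')}\cdot\frac{Q(D'\cap q)}{p(q)}=X_{\Lambda',D'}.
\]
By Jensen's inequality, $\sigma_\rI^2$ is at most (\ref{eq:id}).

\smallskip
{\em Cost.} An update that climbs $R$ levels issues at most $R+2$ queries. Let $N$ be the number of old tuples in $q'$, except that $N=0$ if $q'$ is a leaf.

Fix $D$ and $r$. Before deleting, sort the tuples by decreasing length of their common prefix with $r$. The survivors split the deleted tuples into $n'+1$ gaps, each of mean size $\nd/(n'+1)$ by symmetry. The tuples counted by $N$ form an initial segment with at most $k$ survivors, which can meet only the first $k+1$ gaps. Therefore
\[
E[N]\le k+(k+1)\frac{\nd}{n'+1}\le\frac{k+1}{\rho}.
\]
Now condition on the tuples and $q'$ instead. We have $R>j$ only if the path to $r$ has a node $j$ levels below $q'$ that overflowed in $D$. If that level exists, it has at least $2^j$ equally likely nodes inside $q'$, and at most $N/(k+1)$ of them overflowed. Averaging gives $\Pr[R>j]\le2^{-j}/\rho$. Write $\log_2(1/\rho)=a+x$ with $a$ an integer and $0\le x<1$. Since $2^x\le1+x$,
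\begin{equation}\label{eq:R}
E[R]\le\sum_{j\ge0}\min(1,2^{a+x-j})=a+1+2^x\le2+\log_2(1/\rho).
\end{equation}
Thus $c_\rI\le\kappa$, and (\ref{eq:main}) follows from (\ref{eq:se}).
\end{proof}

The variance bound is an equality whenever no stored node can move, as in Examples~1 and~2. Also $\rho\kappa\le4$, because $\log_2y\le4(y-1)$ for $y\ge1$. We next give three consequences that do not mention $\gamma$.

\begin{corollary}\label{cor}
Let $\nd<n$.
\begin{enumerate}
\item[(a)] If $D$ is fixed and $w\ge0$, as for any COUNT query, then
\[
s_\rI^2\le\rho\kappa\left(\frac{s_\rS^2}{c_\rS}+\frac{\delta\,Q(D)^2}{b}\right).
\]
\item[(b)] If the tuples are i.i.d.\ from any distribution and $k\ge2$, then $\gamma\ge0$ for every $w$, and
\[
s_\rI^2\le\frac{\rho\kappa}{c_\rS}\,s_\rS^2\le\frac4{c_\rS}\,s_\rS^2.
\]
In particular, $s_\rI<s_\rS$ if $c_\rS>4$ and $s_\rS>0$.
\item[(c)] For every $D$ and $w$, if $c_\rS\ge6+2\log_2(1/\rho)$, then $s_\rI$ is at most the standard error of restarting on the new database.
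\end{enumerate}
\end{corollary}

\begin{proof}
Averaging $Z_1Z_2$ over $r$ gives
\begin{equation}\label{eq:gamma}
\gamma=E\Bigg[\sum_{q\in\Lambda}\frac{w(t_1)w(t_2)\one[t_1,t_2\in q]}{p(q)}\Bigg]-E[w(t_1)w(t_2)].
\end{equation}

(a) The first expectation in (\ref{eq:gamma}) is nonnegative. The second equals $(Q(D)^2-\sum_{t\in D}w(t)^2)/(n(n-1))$, which is at most $Q(D)^2/n^2$ by the Cauchy--Schwarz inequality. So $-n\nd\gamma\le\delta\,Q(D)^2$.

(b) Condition on $t_3,\dots,t_n$, and let $\Gamma$ be the cut of these tuples with threshold $k-2$ in place of $k$. A node containing both $t_1$ and $t_2$ belongs to $\Lambda$ exactly when it belongs to $\Gamma$, because these two tuples add $2$ to its count and to the count of each ancestor. Put $a_q=E[w(t_1)\one[t_1\in q]]$. By independence, the right side of (\ref{eq:gamma}) becomes, under this conditioning,
\[
\sum_{q\in\Gamma}\frac{a_q^2}{p(q)}-\Big(\sum_{q\in\Gamma}a_q\Big)^2.
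\]
This is nonnegative by the Cauchy--Schwarz inequality, since $\sum_{q\in\Gamma}p(q)=1$.

(c) A fresh drill down on $D'$ also reports $X_{\Lambda',D'}$, at expected cost $c_\rS-E[R]$. By (\ref{eq:R}) and the hypothesis, this cost is at least $E[R]+2\ge c_\rI$.
\end{proof}

\section{KEEP-ESTIMATOR}\label{sec:keep}

In this section, we remove a step from the algorithm and recover the constant of (\ref{eq:claim}) for uniformly random data.

\subsection{Problem of Rolling Up}

The exact rule spends a query on the parent even if nothing has changed. The literal rule saves that query at nonempty nodes, but the nodes where it stops may overlap. This overlap causes the bias in Example~3. By Theorem~\ref{thm:unb}, any cut gives an unbiased estimate, so we may simply keep the old one.

\subsection{Algorithm KEEP-ESTIMATOR}

To update a drill down, reissue its stored node. If the node overflows, continue towards $r$ and store the first node that does not. Otherwise keep the node, even if it is empty. This is Algorithm~1 of \cite{LTZD} with the roll-up branch removed.

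Over all signatures, the stored nodes always form a cut determined by the history of the database. The estimate is therefore unbiased in every round, under any insertions and deletions that do not depend on the signatures.

After our deletion step, an update costs one query and reports $X_{\Lambda,D'}$. By (\ref{eq:se}) and (\ref{eq:id}), its standard error $s_\rK$ on every database satisfies
\begin{equation}\label{eq:keep}
s_\rK^2=\rho\left(\frac{s_\rS^2}{c_\rS}-\frac{n\nd\gamma}{b}\right).
\end{equation}

\begin{theorem}\label{thm:keep}
Let $D$ consist of $n$ independent uniform tuples, where $2\le k<n\le M$, and let $\nd\le n/2$. For every SUM or COUNT query,
\[
s_\rK^2\le\rho^2\,\frac2L\,s_\rS^2
\qquad\text{and}\qquad
s_\rI^2\le\rho^2\,\frac{10}L\,s_\rS^2.
\]
Moreover, $s_\rK<s_\rS$ unless $s_\rS=0$.
\end{theorem}

\begin{proof}
Corollary~\ref{cor}(b) and (\ref{eq:keep}) give $s_\rK^2\le\rho s_\rS^2/c_\rS$ and $s_\rI^2\le\rho\kappa s_\rS^2/c_\rS$. The root overflows, so $c_\rS\ge2$, which proves the last assertion. Since $\rho\le2\rho^2$ and $\kappa\le5$, it remains to show that $c_\rS\ge L$.

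Draw one more uniform tuple $t_0$. Sort $t_0,\dots,t_n$ by decreasing length of their common prefix with $r$, breaking ties at random. If $t_0\in\Lambda(r)$, then either $\Lambda(r)$ is a leaf and $t_0=r$, or $t_0$ is among the first $k+1$ tuples. Hence
\[
E[p(\Lambda(r))]=\Pr[t_0\in\Lambda(r)]\le\frac1M+\frac{k+1}{n+1}\le\frac{2k}n.
\]
Reaching a node $q$ from the root takes at least $1+\log_U(1/p(q))$ queries. Jensen's inequality now gives $c_\rS\ge1+\log_U(n/(2k))\ge L$.
\end{proof}

\noindent{\bf Heavy Deletions:} Some limit on $\nd$ is needed even in this random model. Take $m=1$, $n=U=1024$, $k=2$, $\rho=1/8$ and COUNT(*). The root overflows in both rounds, so all three update rules stay at the stored leaf. With $j$ tuples, the estimate is $U$ times a $\mathrm{Binomial}(j,1/U)$ variable, with mean squared error $j(U-1)$. As $c_\rS=2$, each rule has $s^2/s_\rS^2\ge\rho/2=1/16$. The factor in (\ref{eq:claim}) is smaller than $(20/9+1)/64<1/16$.

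\section{Related Work}\label{sec:rel}

{\bf Aggregate Estimation over Hidden Web Databases:} Unbiased drill-down estimation is due to Dasgupta et al.\ \cite{DJJ}. It uses the weights of Horvitz and Thompson \cite{HT} and is closely related to Knuth's estimator for backtrack trees \cite{Knuth}. The dynamic model, query reissuing and the question studied here all come from \cite{LTZD}. Suhaim, Liu and Zhang \cite{SLZ} later applied reissuing to the detection of sudden changes. We know of no other proof or earlier correction of (\ref{eq:claim}).

\head{Variance of Sampling Estimators:} The second-moment calculation behind (\ref{eq:id}) is standard for sampling without replacement \cite{Cochran}. The passage from $\Lambda$ to $\Lambda'$ is the Rao--Blackwell argument \cite{Blackwell}. The proof of Corollary~\ref{cor}(b) conditions on all but two items and shifts the threshold by two. Duffield, Lund and Thorup \cite{DLT} use this kind of conditioning to show that priority sampling has zero covariances.

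\head{Search in Random Subsets:} Bounding the number of original points in a cell defined by a random sample is a technique of Clarkson and Shor \cite{CS}. The closest result we know to (\ref{eq:R}) is Lemma~2 of Eppstein, Goodrich and Sun \cite{EGS}. It bounds by a constant the expected search length between a compressed quadtree and that of a random half of its points. Our tree is not compressed, and the random signature takes the place of compression.

\section{Conclusion and Future Work}\label{sec:con}

The bound (\ref{eq:claim}) is false, but the practical advice of \cite{LTZD} is largely sound. After random deletions, an unbiased update costs at most $4+\log_2(1/\rho)$ queries in expectation, however deep the drill down. Without rolling up it costs one query, and its error is given exactly by (\ref{eq:keep}).

Our error bounds cover a single round of deletions, and we have not analyzed the RS-ESTIMATOR of \cite{LTZD}. Over many rounds, the cut of KEEP-ESTIMATOR only becomes finer, which can raise its variance. How often it should be coarsened by an exact roll-up remains to be determined.

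\end{document}
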